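# How Far Ahead Can a Short Panel Forecast? Latent States and the Horizon $T^{1+2/S}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster knows the distribution of the first $T$ discrete outcomes in a large panel and wants to predict a unit's outcome $h$ periods later from its history. Each unit's outcome and an $S$-valued latent state form a Markov chain. Transition matrices and initial conditions vary across units without restriction, so forecast distributions are only partially identified. We show that the worst-case diameter of their identified set decays exponentially in $T^{1+S/2}/(T+h)^{S/2}$. The upper and lower bounds on the exponent match up to constants and a power of $\log(e+h/T)$. Short-horizon forecasts are therefore identified up to an error exponentially small in $T$, without rank or mixing conditions. Identification breaks down at the horizon $T^{1+2/S}$, whatever the number of observed states. The same rates hold for minimax regret, and a feasible forecast attains them in short panels.

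JEL CLASSIFICATION: C14, C23, C25, C53

KEY WORDS: Dynamic Discrete Choice, Forecast Horizon, Hidden Markov Models, Minimax Regret, Panel Data, Partial Identification.

## 1 Introduction

This paper determines how far beyond its last period a short panel of discrete outcomes can forecast.

Christensen, Moon, and Schorfheide (2020), henceforth CMS, showed that partial identification matters for panel forecasts. Two distributions of unobserved heterogeneity can fit $T$ periods equally well and still disagree about period $T+1$. CMS derive forecasts that are robust to this disagreement, but their analysis leaves its size open. Is it a feature of very short panels that soon disappears? Does it return at longer horizons? Is it worse when unobservables change over time?

We answer these questions for all time-homogeneous finite-state models. Each unit has an observed outcome and a latent state with $S\ge2$ values, and the pair follows a Markov chain specific to that unit. There may be a continuum of types, and their chains may be reducible, periodic, or arbitrarily persistent.

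There are three findings. First, any two parameterizations that agree on $T$ periods have one-step-ahead forecast distributions within $Ce^{-cT}$ of each other. This holds although neither the latent process nor the distribution of types is identified.

Second, forecasts remain nearly identified up to the horizon $T^{1+2/S}$, apart from a logarithmic factor. Well beyond it, observationally equivalent parameterizations can assign probabilities near zero and near one to the same event. The exponent is $2$ with two latent states, $5/3$ with three, and $3/2$ with four. It does not depend on the number of alternatives, lags, or values of observed covariates. For dynamic binary choice with switching individual effects and nonnegative state dependence, there is no logarithmic factor.

Third, these rates also describe minimax regret. They are unaffected by having to estimate the distribution of histories from $n$ units, provided $T=O(\log n)$.

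Several lines of work precede ours. Honoré and Tamer (2006) and Chernozhukov, Fernández-Val, Hahn, and Newey (2013) study identified sets in discrete panels, and the latter give rates in $T$ for average effects. Davezies, D'Haultfœuille, and Laage (2021) and Beyhum, Dhaene, Pakel, and Weidner (2026) obtain exponentially accurate approximations to average effects under parametric likelihoods. The closest results on prediction are those of Skibinsky (1968) and Li and Yang (2026). They bound the one-step cost of non-identification by $2^{-T}$ for conditionally i.i.d. data, and Li and Yang find the exact exponential rate for Bernoulli mixtures. With such data the forecast is the same at every horizon.

Latent Markov states can be point identified under rank conditions, as in Hu and Shum (2012). For a single hidden Markov chain, a finite window determines the law of the whole process (Gilbert, 1959). This fails for the unrestricted mixtures considered here, whose fully observed binary version is studied by Browning and Carro (2014).

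The proofs build on several known ideas. A quadratic scale for real eigenvalues goes back to the approximation of $x^N$ by Newman and Rivlin (1976). Banerjee, Sharma, and Soman (2026) discuss why that approximation does not extend directly to nonreversible chains. We also use the eigenvalue bound of Dmitriev and Dynkin (1946), the pumping argument of Rabin and Scott (1959), and the reduction of a chain to its returns to a subset of states (see Meyer, 1989). To our knowledge, both the one-step bound and the horizon are new for models with latent states.

Section 2 sets out the model. Section 3 gives the horizon, and Section 4 draws the consequences for robust forecasts. Section 5 concludes. Appendix A contains the proofs.

## 2 Setup, Examples, and Objectives

### 2.1 Setup

A unit has an outcome $Y_t$ in a finite set $\mathcal Y\supseteq\{0,1\}$ and a latent state $Z_t\in\{1,\dots,S\}$, where $S\ge2$. Given the unit's *type* $\lambda=(\alpha,Q)$, the process $(Y_t,Z_t)_{t\ge0}$ is a Markov chain on $m=S|\mathcal Y|$ states with initial law $\alpha$ and transition matrix $Q$. A *model* is a Borel set $\mathcal L$ of types. The parameter $\theta$ is an arbitrary distribution on $\mathcal L$.

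Let $P_\theta$ be the law of $Y^T=(Y_1,\dots,Y_T)$, and let $P^h_\theta$ be the law of $(Y^T,Y_{T+h})$. A large cross section reveals $P=P_\theta$, so the identified set is $\Theta_0(P)=\{\theta:P_\theta=P\}$.

Throughout, $\gamma=1+2/S$. The positive constants $c$ and $C$ depend only on $S$ and $|\mathcal Y|$ unless stated otherwise, and may change between occurrences.

Our upper bound needs no condition on $\mathcal L$. The first condition below is used for the lower bound, and the second removes a logarithm. A nonnegative matrix is *substochastic* if its row sums are at most one.

**Assumption 2.1.** For every $S\times S$ substochastic $M$ and every $j$, the closure of $\mathcal L$ contains a type under which $Y_t\in\{0,1\}$ is nondecreasing and $\mathbb P(Y_t=0)=(M^t\mathbf 1)_j$.

Such a type describes a spell, for instance of unemployment, that moves among $S$ unobserved phases before it ends.

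**Assumption 2.2.** For every type in $\mathcal L$, each eigenvalue of $Q$ is an eigenvalue of some $S\times S$ substochastic matrix.

### 2.2 Examples

**Example 1: Binary choice with switching individual effects.** Let
$$Y_{t+1}=\mathbb I[\mu(Z_t)+\beta Y_t\ge U_{t+1}].$$
The shocks are i.i.d. with continuous, strictly increasing cdf $\Phi$. The latent state follows an exogenous Markov chain with transition matrix $R$. The effects $\mu(\cdot)$, the coefficient $\beta\ge0$, the matrix $R$, and the initial law are all unit specific. The leading example of CMS has this form with a constant effect and a common coefficient.

On functions of the forms $g(z)$ and $yg(z)$, the matrix $Q$ acts block triangularly. Its diagonal blocks are $R$ and $\operatorname{diag}\{\Phi(\mu+\beta)-\Phi(\mu)\}R$, so Assumption 2.2 holds. Every substochastic matrix is a limit of matrices $\operatorname{diag}\{1-\Phi(\mu)\}R$. Letting $\beta\to\infty$ then gives Assumption 2.1. $\Box$

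**Example 2: Multinomial choice with feedback.** Let $Y_t$ collect a choice, finitely supported covariates, and a fixed number of lags. Let $Z_t$ be an unobserved state, such as health or productivity, that may respond to past choices. Any stationary Markov policy generates a type as defined above, whatever the unit's preferences or discount factor. The unrestricted model, in which $\mathcal L$ contains every type, satisfies Assumption 2.1 but not Assumption 2.2. $\Box$

### 2.3 Objectives

We measure uncertainty about the forecast distribution by
$$\omega(T,h)=\sup\{\mathrm{TV}(P^h_\theta,P^h_{\theta'}):P_\theta=P_{\theta'}\},$$
where $\mathrm{TV}\in[0,1]$ is total variation distance. When $P_\theta=P_{\theta'}$, this distance is the average over histories of the distance between the two conditional forecast distributions. For any loss with values in $[0,1]$, a forecast that is optimal under one member of $\Theta_0(P)$ has regret at most $2\omega(T,h)$ under any other.

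We also study quadratic loss for the event $Y_{T+h}=0$. Let $p_\theta(w)=\mathbb P_\theta(Y_{T+h}=0\mid Y^T=w)$. The minimax regret is
$$\mathcal R_n(T,h)=\inf_d\sup_\theta\mathbb E_\theta\big[(d-p_\theta(Y^T))^2\big].$$
Here $d$ may depend on the unit's history and on the histories of $n$ other independent units. When $n=\infty$, it may depend on $P_\theta$. The constant forecast $1/2$ has regret at most $1/4$.

## 3 The Forecast Horizon

### 3.1 Main result

Define
$$\psi(T,h)=T\Big(\frac{T}{T+h}\Big)^{S/2},\qquad \ell(T,h)=\{\log(e+h/T)\}^{C_0},$$
where $C_0$ is a sufficiently large constant depending on $S$ and $|\mathcal Y|$. **Under Assumption 2.2, every result below holds with $\ell\equiv1$.**

**Theorem 3.1.** *Let $T,h\ge1$.*

*(i) In every model,*
$$\omega(T,h)\le C\exp\{-c\,\psi(T,h)/\ell(T,h)\}.$$

*(ii) Under Assumption 2.1, there are $\theta,\theta'$ with $P_\theta=P_{\theta'}$ and*
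$$\mathbb P_\theta(Y_{T+h}=0)-\mathbb P_{\theta'}(Y_{T+h}=0)\ \ge\ \max\Big\{c\,e^{-C\psi(T,h)},\ 1-C\sqrt{T^{\gamma}/h}\Big\}.$$
*The right side is therefore a lower bound on $\omega(T,h)$.*

Substituting particular horizons gives the following.

**Corollary 3.2.** *Let Assumption 2.1 hold and let $T\to\infty$.*

*(i) If $h=O(T)$, then $\log(1/\omega)$ is of exact order $T$.*

*(ii) If $h=\lceil T^b\rceil$ with $1\le b<1+2/S$, then $\log(1/\omega)=T^{1-(b-1)S/2+o(1)}$.*

*(iii) If $h/T^{1+2/S}\to\infty$, then $\omega\to1$.*

*(iv) If Assumption 2.2 also holds, as in Example 1, then $\omega\to0$ if and only if $h=o(T^{1+2/S})$.*

**Remark 3.3.** The upper bound survives any restriction on $\theta$, such as common coefficients, a parametric link, or a neighborhood of a random effects specification. It also covers models with no latent state. The lower bound concerns the least favorable $P$, and it uses highly persistent types. $\Box$

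### 3.2 Where the exponent comes from

A chain that cycles through $S$ latent phases generates damped oscillations. By the theorem of Dmitriev and Dynkin, the ratio of frequency to damping for eigenvalues near one is at most $\cot(\pi/S)$. These eigenvalues fill a wedge with vertex at one and exterior angle $\gamma\pi$. A polynomial of degree $T$ resolves distances of order $T^{-\gamma}$ from such a vertex. Mixtures of spells can therefore cancel exactly for $T$ periods and separate after order $T^\gamma$ periods. This gives the lower bound.

The upper bound faces two further difficulties. The first is that the forecast conditions on all $T$ outcomes, which leaves no periods over which to extrapolate. Lemma A.1 frees a fixed fraction of the panel. It approximates the law of a history, jointly with the terminal state, by linear combinations of laws of shorter histories.

The second is that $Q$ has $m$ states, so its own eigenvalue wedge gives only the exponent $1+2/m$. We instead watch the chain when it returns to a given outcome. The return matrix has only $S$ states, and Lemmas A.3 and A.4 rebuild the long-run dynamics from such matrices. This is why the number of observed states drops out of the exponent.

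## 4 Robust Forecasts

### 4.1 Known identified set

The robust binary forecasts of CMS depend on the extreme probabilities $p_L(w)$ and $p_U(w)$, the infimum and supremum of $p_\theta(w)$ over $\Theta_0(P)$. The extremal $\theta$ may differ across histories. Allowing for this costs only the polynomial factor $d_T=m^2(T+1)^{m^2}$.

**Proposition 4.1.** *For every $P$ generated by the model,*
$$\mathbb E_P\big[p_U(Y^T)-p_L(Y^T)\big]\le 2d_T\,\omega(T,h).$$

Under quadratic loss, the minimax regret forecast of CMS is the midpoint, with conditional maximum regret $(p_U-p_L)^2/4$. Its average over histories thus vanishes uniformly for $h\le T^{\gamma}/(\log T)^C$.

### 4.2 Estimated identified set

The upper bound extends to parameterizations that fit the panel only approximately.

**Theorem 4.2.** *Let $1\le k\le T$. If $\mathrm{TV}(P_\theta,P_{\theta'})\le e^{-k}$, then*
$$\mathrm{TV}(P^h_\theta,P^h_{\theta'})\le C\exp\{-c\,\psi(k,h)/\ell(k,h)\}.$$

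Let $\hat P$ be the empirical distribution of the $n$ histories. Following Yatracos (1985), let $\mathcal A$ consist of the sets $\{w:P_\theta(w)>P_{\theta'}(w)\}$. Choose $\hat\theta$ to minimize $\max_{A\in\mathcal A}|P_\theta(A)-\hat P(A)|$ to within $1/n$.

**Theorem 4.3.** *Let Assumption 2.1 hold, fix $a>0$, and let $e^{aT}\le n\le\infty$. With constants that may also depend on $a$,*
$$c\,e^{-C\psi(T,h)}\le\mathcal R_n(T,h)\le C e^{-c\psi(T,h)/\ell(T,h)}.$$
*For finite $n$, the forecast $p_{\hat\theta}(Y^T)$ attains the upper bound at every horizon. If $h/T^\gamma\to\infty$, then $\mathcal R_n(T,h)\to1/4$ whatever the value of $n$.*

## 5 Conclusion

In finite-state panel models, the cost of partial identification depends on how $h$ compares with $T^{1+2/S}$. It is exponentially small at short horizons. Far beyond that threshold, no forecast has materially smaller worst-case regret than a constant, however large the cross section.

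The results concern rates, and the constants from our proofs are too crude for numerical use. We do not know whether the factor $\ell$ is needed without Assumption 2.2. We also leave open the minimax regret when $T$ is much larger than $\log n$.

## Appendix A: Proofs

### A.1 Preliminaries

**Families of matrices.** Let $E_y$ be the diagonal projection onto the $S$ states with outcome $y$. Put $A_y=QE_y$, and put $A_w=A_{w_1}\cdots A_{w_t}$ for a word $w\in\mathcal Y^t$. A type gives $w$ the probability $\alpha A_w\mathbf 1$.

For a finite family of matrices $M=(M_w)$, define
$$\|M\|=\max_s\sum_{w,s'}|M_w(s,s')|.$$
For one matrix this is the maximum absolute row sum. The product of two families is the family of all pairwise products, and the norm is submultiplicative. The family $A^{(t)}=(A_w)_{w\in\mathcal Y^t}$ has norm one.

Call $M$ *readable with length $t$* if $M_w=\sum_{|v|\le t}\Gamma(v,w)A_v$, with real coefficients that do not depend on $Q$. Its *weight* is $\sum_{j\le t}\max_{|v|=j}\sum_w|\Gamma(v,w)|$. Under products, lengths add and weights are submultiplicative. The matrix $Q=\sum_yA_y$ has length and weight one.

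Suppose that, for all types in $\mathcal L$, the family $A^{(T)}Q^{h-1}A^{(1)}$ is within $\varepsilon$ of a readable family of length $T$ and weight $g$. Integrating against $\theta-\theta'$ gives
$$\mathrm{TV}(P^h_\theta,P^h_{\theta'})\le\varepsilon+g\,\mathrm{TV}(P_\theta,P_{\theta'}).\tag{A.1}$$

**Path polynomials.** A *path polynomial* in a matrix $B$ is a real linear combination of products of $B$ and the $E_y$. It has *size* at most $x\ge1$ if its degree in $B$ is at most $x$ and its absolute coefficients sum to at most $e^x$. Composing polynomials of sizes $x$ and $x'$ gives size at most $2xx'$.

Let $q=m!$. If $M$ has size $x$, then $QM(Q^q)$ is readable with length at most $1+qx$ and weight at most $e^x$.

**Known results.** Write $\Sigma_r=\{u:|\arg u|\le\pi/2-\pi/r\}\cup\{0\}$.

- **(F1)** If $z$ is an eigenvalue of an $r\times r$ substochastic matrix, $r\ge2$, then $1-z\in\Sigma_r$ (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978).

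- **(F2)** On a fixed convex body, the gradient of a polynomial of degree $d$ is bounded by $Cd^2$ times its supremum norm (Wilhelmsen, 1974). Iterating and using Taylor's formula gives the following. If a polynomial map $f$ of degree $d$ is bounded by $2$ on substochastic matrices, $V^\circ$ is substochastic, and $\|V-V^\circ\|\le d^{-2}$, then $\|f(V)-f(V^\circ)\|\le Cd^2\|V-V^\circ\|$.

- **(F3)** Let a compact convex set lie in an open set $O\subset\mathbb C$. Every bounded holomorphic $f$ on $O$ is within $Ce^{-cj}\sup_O|f|$ of a polynomial of degree $j$ on the compact set. The constants depend only on the two sets (Walsh, 1969).

- **(F4)** The Mittag-Leffler function $\mathcal E(z)=\sum_jz^j/\Gamma(\gamma j+1)$ satisfies $|\mathcal E(z)|\le C\exp(|z|^{1/\gamma})$. Let $1<\gamma<2$ and $\gamma\pi/2<\vartheta<\pi$. As $|z|\to\infty$, it equals $\gamma^{-1}\exp(z^{1/\gamma})+O(1/|z|)$ for $|\arg z|\le\vartheta$, and $O(1/|z|)$ elsewhere (Podlubny, 1999, Section 1.2). For $\gamma=2$, $\mathcal E(-z)=\cos\sqrt z$.

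We also use that a convex curve has length at most $2\pi r$ inside any disc of radius $r$.

**A resolvent bound.** If $B$ is $m\times m$ and substochastic with eigenvalues $z_i$, then
$$\|(\zeta I-B)^{-1}\|\le\frac{C}{|\zeta-1|}\prod_{i=1}^m\frac{|\zeta-1|+|1-z_i|}{|\zeta-z_i|}.\tag{A.2}$$
Indeed, $\|((1+x)I-B)^{-1}\|\le1/x$ for $x>0$, so the adjugate has norm at most $x^{-1}\prod_i(x+|1-z_i|)$. Its entries are polynomials in $x$ of degree less than $m$. Their maxima on $|x|=r$ are therefore at most $C$ times their maxima on $[r,2r]$. Dividing by the determinant proves (A.2).

### A.2 Supplementary lemmas

**Lemma A.1 (Shortening a history).** *There are an integer $L_0$ and $b\in(0,1)$ with the following property. For every $j\ge1$, there is a readable family of length at most $jL_0-bj$ and weight at most $3^j$ that is within $e^{-bj}$ of $A^{(jL_0)}$ for all $Q$.*

*Proof.* Given a set of allowed transitions, a word $v$ determines the pairs $(s,s')$ that are joined by an allowed path with outcomes $v$. Call the list of these sets of pairs, over all sets of allowed transitions, the *signature* of $v$. It determines which entries of $A_v$ are positive for every $Q$. The signature of a concatenation is determined by those of its parts. Let $D$ be the finite number of signatures.

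A word $v$ of length $D$ has two prefixes with the same signature. Thus $v=v_1v_2v_3$, where $v_2$ is nonempty and $v_1v_2$ has the signature of $v_1$. Insert $D!/|v_2|$ further copies of $v_2$. The resulting word $v^*$ has length $L_0=D+D!$ and the same signature as $v$.

Define $G_w=\sum_{v:v^*=w}A_v$. This family has length $D$ and weight one. It is nonnegative, and $\sum_{w,s'}G_w(s,s')=1$ for each $s$. Moreover, $G_w(s,s')>0$ implies $A_w(s,s')>0$.

For each $Q$, it follows that $\|A^{(L_0)}-\eta G\|=1-\eta$ for some $\eta\in(0,1)$. By continuity, the norm is below one on a neighborhood of $Q$. By convexity in $\eta$, it remains below one there for all smaller positive $\eta$. Compactness now gives a single $\eta$ and a $\varrho<1$ such that $J=A^{(L_0)}-\eta G$ has norm at most $\varrho$ for every $Q$.

Expand $A^{(jL_0)}=(\eta G+J)^j$, and keep the terms with at least $bj$ factors $\eta G$. Their sum has the stated length and weight. With $x=(1-\varrho)/2$, the other terms have total norm at most
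$$\sum_{i<bj}\binom ji\varrho^{j-i}\le x^{-bj}(\varrho+x)^j.$$
This is at most $e^{-bj}$ when $b$ is small. $\blacksquare$

**Lemma A.2 (Inversion on a sector).** *For $\sigma\ge1$, there is an ordinary polynomial $e_\sigma$ of size at most $C\sigma^{1/\gamma}$ such that*
$$\|I-\{I+\sigma(I-F)\}e_\sigma(F)\|\le1/2$$
*whenever $F$ is $m\times m$, substochastic, and the eigenvalues of $I-F$ lie in $\Sigma_S$.*

*Proof.* Let $\Sigma^+$ be the set of points within distance one of $\Sigma_S$. The function $\mathcal E(-x)$ is bounded on $\Sigma^+$. For $S=2$, this holds because $|\operatorname{Im}\sqrt x|\le1$. For $S\ge3$, it follows from (F4), since $|\arg(-x)|\ge\gamma\pi/2-C/|x|$.

Hence $f_0(x)=\{1-\mathcal E(-x)\}/x$ is entire and bounded by $C/(1+|x|)$ on $\Sigma^+$. Its power series shows that $f_0(-a)\to\infty$ as $a\to\infty$.

For any $t>0$, (A.2) bounds the resolvent of $t(I-F)$ by $C|x|^{m-1}$ at points $x\in\partial\Sigma^+$. Cauchy's formula along this boundary gives $\|f_0(t(I-F))^{m+1}\|\le C$, uniformly in $t$.

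Put $X=\sigma(I-F)$ and $f(x)=\{f_0(ax)/f_0(-a)\}^{m+1}$, with $a$ a large constant. Then $f(-1)=1$ and $\|f(X)\|\le1/4$. The function $g(x)=\{1-f(x)\}/(1+x)$ is entire, and $I-(I+X)g(X)=f(X)$.

Cauchy's estimate on $|x|=4\sigma$ bounds the $j$th Taylor coefficient of $g$ by $\exp(C\sigma^{1/\gamma})(4\sigma)^{-j}$. Both $\|X\|$ and the absolute coefficient sum of $X$ as a polynomial in $F$ are at most $2\sigma$. Truncating $g(X)$ at a large multiple of $\sigma^{1/\gamma}$ therefore gives the stated size, and changes $(I+X)g(X)$ by at most $1/4$. $\blacksquare$

**Lemma A.3 (Changing the time scale).** *Let $0<p<1$ and $0<\varepsilon\le p/3$. There is a path polynomial $\mathcal T$ of size at most $Cp^{-1/\gamma}\log^4(1/\varepsilon)$ such that:*

*(i) for every substochastic $V$, the matrix $\mathcal T(V)$ is within $\varepsilon$ of a substochastic matrix;*

*(ii) if $V$ is stochastic and each of its eigenvalues satisfies $|1-z|\le p$ or $|z|\le0.9$, then $\mathcal T(V)$ is within $\varepsilon$ of $pV\{I-(1-p)V\}^{-1}$.*

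*Proof.* *Step 1: decomposition by returns.* Let $K=\lceil C_1\log(1/\varepsilon)\rceil\ge100$, with $C_1$ large. Put
$$U=(1-p)^KV^K,\qquad p'=1-(1-p)^K,\qquad J=pV\sum_{j=0}^{K-1}(1-p)^jV^j.$$
The target in (ii) is $J(I-U)^{-1}$. It is substochastic, and $\|J\|\,\|(I-U)^{-1}\|\le1$. With $U_y=U(I-E_y)$, define
$$F=\sum_y\sum_{j=0}^{K-1}E_yU_y^{j}UE_y,\qquad H_0=\sum_yE_yU_y^K,\qquad H=H_0U^2,$$
$$\Xi=\sum_y\sum_{j=0}^{K-1}E_yU_y^j+H_0(I+U).$$
For the chain $U$, the matrix $F$ records a first return to the initial outcome within $K$ steps. The matrix $H_0$ records a failure to return.

The matrix $F$ is block diagonal, with nonnegative $S\times S$ blocks whose row sums are at most $1-p$. Let $R=(I-F)^{-1}$. Then $RH_0$ is substochastic, because it gives the state at the first failure. So is $RH$.

Telescoping gives $\Xi(I-U)=I-F-H$. Therefore
$$\mathcal T^\circ(V):=J\sum_{j=0}^K(RH)^jR\,\Xi=J\{I-(RH)^{K+1}\}(I-U)^{-1}.\tag{A.3}$$
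The first expression is nonnegative, and the second is entrywise at most the target. Hence $\mathcal T^\circ(V)$ is substochastic.

*Step 2: replacing $R$ by a polynomial.* By (F1), Lemma A.2 applies to $(1+p)F$ with $\sigma=1/p$. It gives a polynomial $r_0(F)$ of size at most $Cp^{-1/\gamma}$ for which $D=I-(I-F)r_0(F)$ has norm at most $1/2$. Then $r_0(F)\sum_{i<i_0}D^i$ differs from $R$ by at most $\varepsilon'=2^{-i_0}/p$.

Substitute this polynomial for $R$ in the first expression of (A.3), and call the result $\mathcal T$. When $K\varepsilon'\le1$, the change is at most $CK^3\varepsilon'/p$. This is below $\varepsilon/2$ for $i_0$ of order $\log(1/\varepsilon)$.

The polynomials $F$, $H$, $J$, and $\Xi$ have size $O(K^2)$ in $V$, and each term contains at most $K+1$ copies of $R$. The size bound and (i) follow.

For (ii), it now suffices to show
$$\|U^2RH_0\|\le1-c,\tag{A.4}$$
with $c$ independent of $C_1$. Then $\|(RH)^{K+1}\|\le(1-c)^K\le\varepsilon/2$ for large $C_1$.

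*Step 3: $V^K$ is nearly idempotent.* Let $V$ be as in (ii), and put $\delta=\|V^{2K}-V^K\|$. Suppose first that $Kp\le1$. Apply Cauchy's formula on the circles $|\zeta-1|=2p$ and $|\zeta|=0.95$. By (A.2), the resolvent is at most $C/p$ on the first circle and $C$ on the second. Thus
$$\|V^K(I-V)\|\le C(p+0.95^K)\le Cp,$$
and $\delta\le CKp$. If $Kp>1$, use $\delta\le2$. Since $p'\ge\min(1,Kp)/2$, both cases give $\delta\le Cp'$.

*Step 4: failures are infrequent.* Let $\xi_0,\xi_1,\dots$ be a chain with transition matrix $V^K$ and any initial state. Let $y^*$ be the outcome at time $2$. Let $\varsigma$ be the end of the first subsequent run of $K$ times that avoid $y^*$. The corresponding row sum in (A.4) is $\mathbb E(1-p')^\varsigma$.

Put $N=\lfloor c_1/p'\rfloor$, with $c_1$ small. We claim that $\mathbb P(\varsigma>N)\ge1/4$. This bounds the row sum by $3/4+e^{-c_1}/4$ and proves (A.4). We may assume $N\ge2$.

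Write $\nu=|\mathcal Y|$, and let $\phi_y=V^KE_y\mathbf 1$ be the probability that the next outcome is $y$. We have $|V^K\phi_y-\phi_y|\le\delta$. Up to time $N$, therefore, $\phi_y(\xi_j)-\phi_y(\xi_1)$ is a martingale plus a drift of size at most $N\delta$. The martingale's terminal variance is
$$\sum_{j=1}^{N-1}\mathbb E\big[\phi_y(\xi_{j+1})^2-(V^K\phi_y)(\xi_j)^2\big]\le\mathbb E\phi_y(\xi_N)^2-\mathbb E\phi_y(\xi_1)^2+2N\delta\le3N\delta.$$
The last step uses $\|V^{KN}-V^K\|\le N\delta$. Consider three events.

(a) For some $y$ and $1\le j\le N$, $|\phi_y(\xi_j)-\phi_y(\xi_1)|>1/(4\nu)$. Since $N\delta\le Cc_1$, Doob's inequality bounds its probability by $1/8$ for small $c_1$.

(b) $\phi_{y^*}(\xi_1)<1/(2\nu)$. Given $\xi_1$, the outcome $y^*$ has probabilities $\phi_y(\xi_1)$. This event therefore has probability at most $1/2$.

(c) For some $y$, there are $K$ consecutive times $1\le j\le N$ at which $\phi_y(\xi_j)\ge1/(4\nu)$ but the next outcome is not $y$. This has probability at most $\nu N(1-1/(4\nu))^K\le1/8$, because $N\le1/p$ and $C_1$ is large.

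Outside these events, $\varsigma>N$. $\blacksquare$

For stochastic $B$, write $L=I-B$ and $W_\tau=(I+\tau L)^{-1}$. The matrix $W_\tau$ is stochastic, being a geometric mixture of powers of $B$.

**Lemma A.4 (Inversion for all chains).** *For $\tau\ge3$, there is a path polynomial $M_\tau$ of size at most $C\tau^{1/\gamma}(\log\tau)^C$ such that $\|I-(I+\tau L)M_\tau(B)\|\le1/2$ for every stochastic $B$.*

*Proof.* For bounded $\tau$, truncate the geometric series for $W_\tau$. Now let $\tau$ be large, and put $\varepsilon=\exp\{-(\log\tau)^{m+2}\}$.

A *schedule* is a sequence $1=\tau_0<\tau_1<\dots<\tau_r=\tau$, with $r\le m+1$, whose interior terms are powers of two. There are at most $(C\log\tau)^m$ schedules. With $p_i=\tau_i/\tau_{i+1}$, direct calculation gives
$$W_{\tau_{i+1}}=p_iW_{\tau_i}\{I-(1-p_i)W_{\tau_i}\}^{-1}.\tag{A.5}$$

For a schedule $\pi$, start with a truncation of $W_1=\sum_{j\ge0}2^{-j-1}B^j$ that has error at most $\varepsilon$. Apply in turn the polynomials of Lemma A.3 for $p_0,\dots,p_{r-1}$. Call the result $M_\pi$. Because $r\le m+1$ and $\prod_ip_i=1/\tau$, its size is at most $C\tau^{1/\gamma}(\log\tau)^C$.

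Each polynomial in the composition has degree at most $\tau$. By (F2) and Lemma A.3(i), an input within $\eta\le\tau^{-2}$ of a substochastic matrix gives an output within $C\tau^2\eta+\varepsilon$ of one. Hence $\|M_\pi(B)\|\le2$ for every $\pi$ and every $B$.

We next show that each $B$ has an accurate schedule. For each nonzero eigenvalue $u$ of $L$, take the largest power of two not exceeding $1/|u|$. Use those strictly between $1$ and $\tau$ as interior terms. For each $i$, every eigenvalue then satisfies $|u|\le1/\tau_{i+1}$ or $|u|\ge1/(2\tau_i)$.

Since $\operatorname{Re}u\ge0$, the eigenvalue $z=(1+\tau_iu)^{-1}$ of $W_{\tau_i}$ satisfies $|1-z|\le p_i$ or $|z|\le(5/4)^{-1/2}<0.9$. Lemma A.3(ii), (A.5), and the same error recursion give $\|M_\pi(B)-W_\tau\|\le\tau^C\varepsilon$ for this schedule.

Finally, order the schedules, put $D_\pi=I-(I+\tau L)M_\pi$, and define
$$M_\tau=\sum_\pi M_\pi\prod_{\pi'>\pi}D_{\pi'}.$$
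This has the stated size, and $I-(I+\tau L)M_\tau=\prod_\pi D_\pi$. For each $B$, every factor has norm at most $C\tau$, and one has norm at most $\tau^C\varepsilon$. The product has norm at most $\exp\{C(\log\tau)^{m+1}\}\varepsilon\le1/2$. $\blacksquare$

Under Assumption 2.2, the eigenvalues of $I-Q^q$ lie in $\Sigma_S$ by (F1). For $B=Q^q$, Lemma A.2 then supplies $M_\tau$ without the logarithm. This is the only use of that assumption, and it gives $\ell\equiv1$ in what follows.

**Lemma A.5 (Long powers).** *For $x\ge1$ and an integer $N\ge0$, there is a path polynomial of size at most $x$ that is within $C\exp\{-c\psi(x,N)/\ell(x,N)\}$ of $B^N$ for every $B=Q^q$.*

*Proof.* If $N\le x$, use $B^N$ itself. Otherwise, we first prove the following claim. If $\tau$ exceeds a large constant and $\kappa=N/\tau\ge1$, then $B^N$ is within $Ce^{-\kappa}$ of a path polynomial whose size is at most $C\kappa$ times that of $M_\tau$.

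*Step 1: a contour integral.* The eigenvalues of all matrices $Q^q$ form a compact set. By the Perron–Frobenius theorem, this set meets the unit circle only at $1$. Together with (F1) for $r=m$, this gives $c_0\in(0,1)$ such that $1-|z|\ge c_0|1-z|$ on the set.

Consider the convex curve $|\zeta|+(c_0/2)|1-\zeta|=1+1/\tau$, which encloses the set. Its defining function is 2-Lipschitz. For $\zeta$ on the curve and any eigenvalue $z$, including $z=1$, we thus have
$$|\zeta-z|\ge\frac1{2\tau}+\frac{c_0}{4}|1-z|.$$
By (A.2), the resolvent on the curve is at most $C\tau$. Also $|\zeta|^N\le\exp(\kappa-c_0N|1-\zeta|/2)$.

Let $a=8/c_0$. In Cauchy's formula for $B^N$, the part of the curve with $|1-\zeta|>a/\tau$ contributes at most
$$C\tau e^{-\kappa}\int e^{-c_0N|1-\zeta|/4}\,|d\zeta|\le Ce^{-\kappa}.$$
On the remaining part, write $\zeta=1+v/\tau$. Its contribution is $f(W_\tau)$, where
$$f(w)=\frac1{2\pi i}\int_{|v|\le a}\zeta^N\frac{\tau w}{1+(v-1)w}\,d\zeta.$$

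*Step 2: a polynomial in $W_\tau$.* For large $\tau$, these values of $v$ lie in the fixed compact set $\{|v|\le a,\ \operatorname{Re}v+c_0|v|/2\ge1/2\}$. The eigenvalues of $W_\tau$ lie in the convex lens
$$\mathcal W=\{(1+u)^{-1}:\operatorname{Re}u\ge c_0|u|\}\cup\{0\}.$$
On these two sets the denominator, which equals $(v+u)/(1+u)$ or $1$, does not vanish. So $f$ is holomorphic and bounded by $Ce^\kappa$ on a fixed neighborhood of $\mathcal W$.

By (F3), a polynomial $g$ of degree at most $C\kappa$ approximates $f$ within $e^{-\kappa}$ on a smaller closed convex neighborhood. That neighborhood contains a disc about zero, so the absolute coefficients of $g$ sum to at most $e^{C\kappa}$. Cauchy's formula on its boundary and (A.2) give $\|B^N-g(W_\tau)\|\le Ce^{-\kappa}$. We may replace the coefficients of $g$ by their real parts.

*Step 3: a polynomial in $B$.* Let $D=I-(I+\tau L)M_\tau$ and $W(t)=M_\tau(I-tD)^{-1}$. Then $W(1)=W_\tau$. Since $\|M_\tau\|\le3/2$, we have $\|W(t)\|\le6$ for $|t|\le3/2$. On that disc, $\|g(W(t))\|\le e^{C\kappa}$.

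The Taylor polynomial of $g(W(t))$ in $t$, of order a large multiple of $\kappa$, is therefore within $e^{-\kappa}$ of $g(W_\tau)$ at $t=1$. It is a polynomial in $M_\tau$ and $D$ with degree $O(\kappa)$ and absolute coefficient sum $e^{O(\kappa)}$. This proves the claim.

*Step 4: choice of $\tau$.* The size obtained is at most $CN\tau^{-2/(S+2)}(\log\tau)^{C_2}$. For large $C_3$, it is at most $x$ when
$$\tau=\big[C_3(N/x)\{\log(e+N/x)\}^{C_2}\big]^{1+S/2}.$$
Then $\kappa\ge c\psi(x,N)/\ell(x,N)$. If this $\kappa$ is below one, the zero polynomial suffices. $\blacksquare$

### A.3 Main results

**Proof of Theorems 4.2 and 3.1(i).** The second result is the case $k=T$ of the first. We may assume that $k$ exceeds a large constant.

Let $j=\lfloor k/(8L_0)\rfloor$. Multiply the family in Lemma A.1 by $A^{(T-jL_0)}$. This gives a readable family $\tilde A$ within $e^{-bj}$ of $A^{(T)}$, with length at most $T-bj$ and weight at most $3^j$. In particular, $\|\tilde A\|\le2$.

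If $h=1$, put $M=I$. Otherwise write $Q^{h-1}=Q^iB^N$, with $B=Q^q$, $1\le i\le q$, and $N\le h$. Obtain $M$ by replacing $B^N$ with the polynomial of Lemma A.5 for $x=bj/(4q)\ge1$.

The family $\tilde AMA^{(1)}$ is readable. Its length is at most $T-bj+q+qx+1\le T$, and its weight is at most $3^je^x\le e^{k/2}$. Its distance from $A^{(T)}Q^{h-1}A^{(1)}$ is at most
$$e^{-bj}+2\|M-Q^{h-1}\|\le C\exp\{-c\psi(k,h)/\ell(k,h)\},$$
because $j$ and $x$ are of order $k$ and $\psi(k,h)\le k$. Now apply (A.1). $\blacksquare$

**Proof of Theorem 3.1(ii).** Put $k=T+1$ and $N=T+h$. Let $\mathcal K$ be the compact convex hull of the vectors $\pm((M^t\mathbf 1)_j)_{t=0}^N$, over all $j$ and all $S\times S$ substochastic $M$. We construct a vector in a controlled multiple of $\mathcal K$ that vanishes for $t\le T$ but not at $t=N$. Fix $\tau\ge2$ and $0<\varepsilon\le1/(4\tau)$, and put $r=1-1/\tau$.

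*Step 1: spells generate complex modes.* Let $\varpi=e^{2\pi i/S}$. Let $\Delta$ be the union of the triangle with vertices $0,1,\varpi$ and its conjugate. Up to conjugation, a point $z\in r\Delta$ has the form $b_1+b_2\varpi$, with $b_1,b_2\ge0$ and $b_0=1-b_1-b_2\ge1/\tau$.

Put $\rho=b_2/(1-b_1)<1$ and $M=b_1I+(1-b_1)\Pi$. Here $\Pi(j,j+1)=1$ for $j<S$, $\Pi(S,1)=\rho^S$, and the other entries are zero. The row vector $l_j=(\rho\varpi)^{S-j}$ satisfies $lM=zl$. Hence
$$z^t=\frac{lM^t\mathbf 1}{l\mathbf 1},\qquad\frac{\sum_j|l_j|}{|l\mathbf 1|}=\frac{|1-\rho\varpi|}{1-\rho}=\frac{|1-z|}{b_0}\le\tau|1-z|.$$
For every complex $u$, it follows that
$$(\operatorname{Re}(uz^t))_{t=0}^N\in\tau|1-z|\,|u|\,\mathcal K.\tag{A.6}$$
For real $z\in[0,1]$, we also have $(z^t)_t\in\mathcal K$, by taking $M=zI$.

*Step 2: a distribution function that vanishes up to $T$.* Let $a=\sin^2(\pi/S)$. Off the segment $[1-a,1]$, use the principal branch to define
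$$\xi(z)=\Big(\frac{z-1}{z-1+a}\Big)^{1/\gamma},\qquad G(z)=\frac{1-\xi(z)}{1+\xi(z)}.$$
Let $\mathcal D$ be the convex lens with vertices $1-a$ and $1$ whose arcs meet the segment at angle $\pi/2-\pi/S$. For $S=2$ it is the segment itself, with the two sides as its boundary. Outside $\mathcal D$ we have $\operatorname{Re}\xi>0$, so $|G|<1$. The function $G$ extends continuously to the boundary.

The lens lies in the rhombus with the same two vertices and angles. The sides of that rhombus have length $\sin(\pi/S)/2\le|1-\varpi|$. Hence $\mathcal D\subset\Delta$.

As a function of $x=1/z$, $G$ is obtained by applying in turn
$$x\mapsto\frac{ax}{1-(1-a)x},\qquad x\mapsto1-(1-x)^{1/\gamma},\qquad x\mapsto\frac{x}{2-x}.$$
Each is the generating function of a distribution on the positive integers with positive mass at one. Let $g_\varepsilon(z)=\varepsilon z/(z-1+\varepsilon)$, which generates a geometric distribution on the nonnegative integers. Then
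$$H(z)=\Big(\frac{G(z/r)}{G(1/r)}\Big)^kg_{1/(2\tau)}(z)\,g_\varepsilon(z)=\mathbb E z^{-\eta}$$
for an integer random variable $\eta\ge k$. Its distribution function $F(t)=\mathbb P(\eta\le t)$ vanishes for $t\le T$.

At $z=1/r$ we have $\xi\le C\tau^{-1/\gamma}$, $\xi\le(1+a)^{-1/\gamma}<1$, and $0\le\xi'\le\tau\xi$. Therefore
$$\Lambda:=G(1/r)^{-k}\le\exp(Ck\tau^{-1/\gamma}),\qquad\mathbb E\eta\le Ck\tau^{1-1/\gamma}+2\tau+1/\varepsilon.\tag{A.7}$$

*Step 3: expanding $F$ in spells.* On a large circle,
$$F(t)=\frac1{2\pi i}\oint\frac{z^tH(z)}{z-1}\,dz.$$
Shrink the contour to the boundary of $r\mathcal D$. It crosses three simple poles.

- The pole at $1$ contributes $1$.
- The pole at $1-\varepsilon$ contributes $(1-\varepsilon)^t$ times a coefficient of modulus at most $|(H/g_\varepsilon)(1-\varepsilon)|$. The function $H/g_\varepsilon$ equals one at $1$, and is holomorphic and bounded by $C\Lambda$ on $|z-1|\le3/(8\tau)$. The modulus is thus at most $1+C\Lambda\varepsilon\tau$.
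- The pole at $1-1/(2\tau)$ contributes $(1-1/(2\tau))^t$ times a coefficient of modulus at most $4\Lambda\varepsilon\tau$.

On the new contour, $|z|\le1$ and $|1-z|\ge1/\tau$. Hence $|H(z)|\le2\Lambda\varepsilon/(\tau|1-z|^2)$. By (A.6), the real part of the contour's contribution lies in $\mathcal K$ multiplied by
$$C\Lambda\varepsilon\int\frac{|dz|}{|1-z|^2}\le C\Lambda\varepsilon\tau.$$
Altogether, $(F(t))_{t=0}^N\in(2+C\Lambda\varepsilon\tau)\mathcal K$.

So $F$ is a finite signed combination of survival functions. Since $F(0)=0$, its positive and negative parts have equal mass, at most $1+C\Lambda\varepsilon\tau$. Normalize them to obtain $\theta$ and $\theta'$. The law of a nondecreasing binary history is determined by its survival function, so $P_\theta=P_{\theta'}$. Moreover,
$$\mathbb P_\theta(Y_N=0)-\mathbb P_{\theta'}(Y_N=0)\ge\frac{F(N)}{1+C\Lambda\varepsilon\tau}.\tag{A.8}$$

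*Step 4: choice of $\tau$ and $\varepsilon$.* First take $\varepsilon=1/(4\tau)$. For $\tau\le k^\gamma$, (A.7) gives $\mathbb E\eta\le C_4k\tau^{1-1/\gamma}$. Set
$$\tau=\min\big\{k^\gamma,\ (N/(2C_4k))^{1+S/2}\big\}.$$
If this is at least two, then $F(N)\ge1/2$ by Markov's inequality, and $\Lambda\le Ce^{C\psi(T,h)}$. Otherwise $N\le Ck$, so $\psi(T,h)$ is of order $k$. In that case take $\tau=2$, and use $F(N)\ge\mathbb P(\eta=k)\ge e^{-Ck}$ and $\Lambda\le e^{Ck}$. In both cases, (A.8) is at least $ce^{-C\psi(T,h)}$.

For the second bound we may assume $N\ge16k^\gamma$. Take $\tau=k^\gamma$ and $\varepsilon=(\tau N)^{-1/2}$. Then $\Lambda\le C$, $\varepsilon\tau=\sqrt{\tau/N}$, and $F(N)\ge1-C\sqrt{\tau/N}$. So (A.8) is at least $1-C\sqrt{T^\gamma/h}$.

*Step 5: returning to $\mathcal L$.* The two distributions have finite support in the closure of $\mathcal L$. Move their support points slightly into $\mathcal L$. The resulting discrepancy $P_\theta-P_{\theta'}$ is arbitrarily small. It lies in the finite-dimensional span of the differences $P_\lambda-P_{\lambda'}$, with $\lambda,\lambda'\in\mathcal L$.

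Expand it in a fixed basis of such differences. Cancel each term by adding equal small masses to $\theta$ and $\theta'$ at the two types involved, and then renormalize. This restores $P_\theta=P_{\theta'}$ and changes (A.8) arbitrarily little. Adjusting the constants completes the proof. $\blacksquare$

**Proof of Proposition 4.1.** Group state paths by their first state, last state, and transition counts. This shows that all vectors $(\alpha A_wv)_{w\in\mathcal Y^T}$, with $v\in\mathbb R^m$, lie in one linear space of dimension at most $d_T$.

Let $\mathcal F$ be the closure of the set of vectors $(P^h_\theta(w,0)-P^h_{\theta'}(w,0))_w$, with $\theta,\theta'\in\Theta_0(P)$. It lies in that space, and its elements have $\ell_1$ norm at most $2\omega$.

Choose from $\mathcal F$ a basis $f_1,\dots,f_d$ of its span with maximal volume. By Cramer's rule, each element of $\mathcal F$ has coordinates in $[-1,1]$ in this basis. Hence
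$$\sum_wP(w)\{p_U(w)-p_L(w)\}=\sum_w\sup_{f\in\mathcal F}|f(w)|\le\sum_{i=1}^d\|f_i\|_1\le2d_T\,\omega.\qquad\blacksquare$$

**Proof of Theorem 4.3.** Let $\theta,\theta'$ be as in Theorem 3.1(ii), and let $g$ be the difference in probabilities stated there. The forecaster's data have the same law under both. For any forecast, the average of the two regrets is at least $\mathbb E(p_\theta-p_{\theta'})^2/4\ge g^2/4$. This gives the lower bound and the limit $1/4$.

For the upper bound, any $\theta'$ satisfies
$$\mathbb E_\theta(p_{\theta'}-p_\theta)^2\le\mathbb E_\theta|p_{\theta'}-p_\theta|\le4\,\mathrm{TV}(P^h_\theta,P^h_{\theta'}),$$
with $p_{\theta'}$ set to $1/2$ on histories of probability zero. When $n=\infty$, take any $\theta'\in\Theta_0(P_\theta)$ and use Theorem 3.1(i).

For finite $n$, the definition of $\hat\theta$ gives
$$\mathrm{TV}(P_{\hat\theta},P_\theta)\le2\max_{A\in\mathcal A}|\hat P(A)-P_\theta(A)|+1/n.$$
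The members of $\mathcal A$ are positivity sets of vectors in the space from the preceding proof. The class therefore has VC dimension at most $d_T$, and the expected maximum is at most $C\sqrt{d_T/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

Put $k=T\min(1,a/8)$, which we may assume is at least one. By Markov's inequality, $\mathrm{TV}(P_{\hat\theta},P_\theta)>e^{-k}$ has probability at most $C\sqrt{d_T}\,e^{k-aT/2}\le Ce^{-k}$. Outside this event, apply Theorem 4.2. Since $k$ is of order $T$, the result follows. $\blacksquare$
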